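# The Price of Learning the Code in Descriptive-Complexity Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Descriptive-Complexity Information Criterion (DCIC) of Zhang, Liu and Yang (2026) has oracle risk bounds for code lengths fixed in advance, but it is run with lengths obtained by ranking the variables on the same data. We determine how far the bounds extend to such learned codes. For Gaussian noise, models with at most $s=p^{o(1)}$ of $p$ variables, leading constant 2 and a remainder of order $s$, the smallest multiplier of the code length attainable for all designs and codes is asymptotic to $c_*\sqrt{s\log p\log\log p}$, where $c_*\approx2.51$. We find the exact constant for every leading constant above one. For rank-based codes on well-conditioned designs, the variable of rank $r$ must be charged order $\log^2r\log\log r$ instead of $\log r$, and this charge suffices for all $p$ and all sparsity levels. If a procedure sees only the realized ranking, or knows only a tail bound on the noise, even the top-ranked variable costs as much as under the uniform code.

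## 1 Introduction

A Kraft code lets a selection criterion favor some models over others at a known cost. Zhang et al. (2026) use this freedom to give short codes to variables ranked highly by the LASSO or by marginal correlation. Their proofs take a union bound over the models and therefore treat the code as deterministic. We ask what can be guaranteed, by any method, when the code is computed from the response.

### 1.1 Three questions

1. A fixed code enters the oracle bound with a constant multiplier. What is the smallest possible multiplier for a learned code?
2. The rank code charges about $\log r$ for the variable of rank $r$. What is the correct charge when the ranks come from the data?
3. Can a ranking be exploited in the way DCIC uses it, that is, computed once from the observed response and under a tail assumption alone?

The first question concerns the reach of the general risk bound, Theorem 3.1 of Zhang et al. (2026). The second concerns their Section 5.3, where $\log p$ is replaced by the logarithm of the largest rank of a true variable. The third asks what a procedure must know to obtain any such improvement.

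### 1.2 A learned-code framework and main results

Let $X\in\mathbb R^{n\times p}$ be fixed, and observe $y=\mu+\varepsilon$ with arbitrary $\mu\in\mathbb R^n$. Except in Theorem 4.1(ii), $\varepsilon\sim N(0,\mathrm I_n)$. Let $P_S$ be the projection onto the columns indexed by $S$.

A *learned code* on a model list $\mathcal M$ is a family of measurable functions $C_S:\mathbb R^n\to[0,\infty]$ with
$$0<\sum_{S\in\mathcal M}e^{-C_S(y)}\le1\qquad\text{for every }y.$$
An estimator may depend on these functions and may be randomized. We study the inequality
$$\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\min_{S\in\mathcal M}\Big\{K\|P_Sy-\mu\|^2+\lambda C_S(y)\Big\}+\rho\qquad\text{for all }\mu\in\mathbb R^n.\tag{1}$$
We call $K$ the leading constant, $\lambda$ the multiplier and $\rho$ the remainder. For a fixed code, DCIC satisfies a bound of this type, with the loss of each model replaced by its approximation error plus a dimension term. There $K=2$, and $\lambda$ and $\rho$ are constants.

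Our answers are summarized below. The precise conditions are in the theorems.

| Code | Procedure | Multiplier | Theorem |
|---|---|---|---|
| Learned, any design, $\lvert S\rvert\le s$ | Best possible | $\sim c_*\sqrt{s\log p\log\log p}$ | 2.1 |
| Learned and additive, well-conditioned design | Best possible | $\asymp\sqrt{\log p\log\log p}$ for all $s$ | 3.1, 3.2 |
| Learned ranking | Sees only the realized ranks | $\gtrsim\log p$ | 4.1(i) |
| Marginal ranking, unknown sub-Weibull$(\alpha)$ noise | Any | $\gtrsim(\log p)^{2/\alpha}$ | 4.1(ii) |

These results do not contradict the fixed-code theorems of Zhang et al. (2026). They limit how far those theorems can be extended.

### 1.3 A motivating illustration

With the rank code and dimension penalty 2, DCIC minimizes
$$\|y-P_Sy\|^2+\sum_{i\in S}(2+\lambda\log^*r_i),\qquad \log^*r=\log r+2\log\log(r+2).$$
Take $X=\mathrm I_p$ and $\mu=0$, and rank by $|y_i|$, which is also the order of entry on the LASSO path. The top variable has $y_i^2\approx2\log p$. If $\lambda=o(\log p)$, it is selected with probability tending to one. The loss is then at least $(2-o(1))\log p$, although the oracle benchmark is zero. This shows that one criterion fails. The lower bounds in Sections 2 and 3 apply to all estimators.

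### 1.4 Related literature

Oracle inequalities for fixed codes go back to Barron and Cover (1991), Yang (1999) and Birgé and Massart (2001). The closest result for data-dependent candidates is that of Baraud et al. (2014). They allow arbitrary estimators but charge them through fixed weights, which cost order $s\log p$ for unstructured $s$-variable models. Sample splitting (Wasserman and Roeder, 2009) and data fission (Leiner et al., 2021) restore independence, but their benchmark is a code computed from less informative data. Dziugaite and Roy (2018) allow learned priors under a stability condition, which we do not impose. We know of no earlier determination of the multiplier in (1).

Our general estimator uses sample amplification, introduced by Axelrod et al. (2020). Axelrod et al. (2022) showed that an $s$-sparse Gaussian sample can be enlarged by a fraction of order $(s\log p)^{-1/2}$, which accounts for the main factor in our rate. Feldman et al. (2026) apply amplification to data-dependent probability estimation. We also use progressive mixtures (Yang, 2000; Catoni, 2004), through the continuous-time identity behind Duncan (1970). The exact constant requires two further steps: amplifying continuously along the mixture, and randomizing the size of the synthetic hold-out sample.

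Our thresholds for additive codes adapt the conditional calibration idea of Fithian and Lei (2022) to hard thresholding (Donoho and Johnstone, 1994).

The lower bounds place the signal near the decoding threshold of a nearly orthogonal code, a regime studied by Polyanskiy et al. (2011) and related to the all-or-nothing transition of Reeves et al. (2019). They use a form of the I-MMSE identity (Guo et al., 2005) and fractional moments as in Gallager (1965). Theorem 4.1(ii) hides a sparse signal in the noise law, a device from Comminges et al. (2021).

### 1.5 Notation and Organization

The noise variance is one, and losses are not divided by $n$. Write $X_i$ for the $i$th column and $\mathrm{APP}(S)=\|(\mathrm I_n-P_S)\mu\|^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $c$ denotes positive absolute constants, and subscripts indicate dependence on parameters.

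Sections 2–4 answer the three questions in order, and Section 5 states what remains open. Proofs are in the appendices.

## 2 The optimal multiplier under arbitrary designs

### 2.1 Matching upper and lower bounds

Fix $K>1$. The function $k\mapsto k(1-e^{-K/k})=\int_0^Ke^{-u/k}du$ increases from $0$ to $K$. Let $\kappa=\kappa(K)>1$ be the solution of
$$\kappa\,(1-e^{-K/\kappa})=1.$$

**Theorem 2.1.** *Let $p\to\infty$ with $s\ge1$ and $\log s=o(\log p)$. Let $\mathcal M=\{S:|S|\le s\}$ and $L=\log|\mathcal M|\sim s\log p$, and suppose $s\le\rho=o(L)$. Put*
$$\lambda^*=2\kappa(K)\sqrt{L\log(L/\rho)}.$$
*For every $\epsilon\in(0,1)$ and all sufficiently large $p$, the following hold.*

*(i) For every $n$, every design and every learned code, Algorithm 1 satisfies (1) with $\lambda=(1+\epsilon)\lambda^*$.*

*(ii) For every design with orthonormal columns, there is a learned code for which no estimator satisfies (1) with $\lambda=(1-\epsilon)\lambda^*$.*

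Taking $K=2$ and $\rho=s$ gives $c_*=2\kappa(2)\approx2.51$. Since $\kappa(K)\to\infty$ as $K\downarrow1$, leading constant one requires a multiplier of strictly larger order.

**Remark 2.2.** Part (i) allows misspecification and arbitrary dependence among predictors. Its proof applies to any list of $e^L$ subspaces of dimension $o(L)$, with $1\le\rho=o(L)$.

**Remark 2.3.** The order of $\lambda^*$ does not come from placing the minimum inside the expectation. If the minimum in (1) is moved outside, part (ii) remains true with $\kappa$ replaced by 1.

### 2.2 An estimator with one synthetic query

For vectors $f=(f_S)$ and nonnegative weights $\pi=(\pi_S)$, define
$$\mathrm{Mix}_t(z;f,\pi)=\frac{\sum_S\pi_S\,e^{\langle f_S,z\rangle-t\|f_S\|^2/2}f_S}{\sum_S\pi_S\,e^{\langle f_S,z\rangle-t\|f_S\|^2/2}}.$$
The constants $A>0$ and $\delta\in(0,1/4)$ depend only on $K$ and $\epsilon$ and are chosen in Appendix A.1. Set
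$$t_0=1-\delta,\quad R=6\sqrt{L/\delta},\quad x=2(1+3\delta)\sqrt{L\log(L/\rho)},\quad\lambda_0=\frac x{1-2\delta},\quad H=\frac{2A}{\lambda_0}.$$

**Algorithm 1.**

1. Add an independent standard Brownian bridge in $\mathbb R^n$ to the path $t\mapsto ty$, obtaining $(Y_t)_{t\le1}$. Put $y^0=Y_\delta/\delta$ and $Z_t=Y_{\delta+t}-Y_\delta$ for $t\le t_0$.
2. Put $v_S=P_Sy^0$, and let $\bar\mu$ be the $v_S$ nearest to $y^0$. Let $\Pi$ be the projection onto the ball with center $\bar\mu$ and radius $R+R/\delta$. Put $m_t=\mathrm{Mix}_t(Z_t;v,\text{uniform})$.
3. Draw $h\in[0,H]$ independently, with density proportional to $e^{-\lambda_0h/2}$. With $a=\sqrt{1+h/t_0}$, define a path on $[0,t_0+h]$ by
$$\widetilde Z_{a^2t}=aZ_t+(a^2-a)\int_0^tm_u\,du,\qquad 0\le t\le t_0.$$
4. Put $\tilde y=Y_\delta+\widetilde Z_{t_0}$ and $\tilde z=\widetilde Z_{t_0+h}-\widetilde Z_{t_0}$.
5. Return $\hat\mu=\mathrm{Mix}_h\big(\tilde z;\,(\Pi P_S\tilde y)_S,\,(e^{-C_S(\tilde y)})_S\big)$.

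The vector $\tilde y$ imitates a response with the original noise level, and $\tilde z$ imitates an independent hold-out sample of relative size $h$. The code is evaluated only at $\tilde y$. The density of $h$ is chosen to cancel the likelihood ratio between this imitation and real data.

## 3 Rank-based codes

### 3.1 Calibrated thresholds

An *additive* learned code consists of measurable functions $C_1,\dots,C_p$ with $\sum_ie^{-C_i(y)}\le1$ for all $y$. Up to an additive constant, the lengths $\log^*r_i(y)$ are an example. This structure removes the factor $\sqrt s$.

Let $X$ have full column rank, and let $\chi$ be the condition number of $X^\top X$. Write the least-squares coefficients as $\hat\beta_i=\sigma_iz_i$, where $\sigma_i^2=(X^\top X)^{-1}_{ii}$ and $z_i=\langle d_i,y\rangle$ for a unit vector $d_i$. Define $w_i$ and $T_i\ge0$ by
$$w_i=\frac1p+\int e^{-C_i(y+(z-z_i)d_i)}\varphi(z)\,dz,\qquad\int_{|z|>T_i}z^2\varphi(z)\,dz=w_i\wedge1.$$
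The integral in $w_i$ is the average weight variable $i$ would receive if its own statistic were replaced by noise. Set $\hat\mu=\sum_iX_i\hat\beta_i\mathbf 1\{|z_i|>T_i\}$.

**Theorem 3.1.** *Let $p\ge16$ and*
$$\psi(u)=1+\min\Big\{u^2\log(e+u),\ u\sqrt{\log p\log\log p}\Big\}.$$
*For every additive learned code and every $\mu\in\mathbb R^n$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le c\chi\Big[\mathbb E\min_{S\subseteq[p]}\Big\{\mathrm{APP}(S)+\sum_{i\in S}\psi(C_i(y))\Big\}+1\Big].$$

The estimator needs no bound on the sparsity. For ranks, it charges at most order $\log^2r\log\log r$ at large $r$, whatever the value of $p$.

### 3.2 A lower bound for marginal ranks

Both branches of $\psi$ are needed, already for a ranking proposed by Zhang et al. (2026). For a nondecreasing charge $g\ge0$, consider
$$\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\min_{S\subseteq[p]}\Big\{K\,\mathrm{APP}(S)+\sum_{i\in S}g(r_i(y))\Big\}+\rho\qquad\text{for all }\mu.\tag{2}$$

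**Theorem 3.2.** *Fix $K\ge1$. Suppose $\|X_i\|=1$ and $|\langle X_i,X_j\rangle|\le1/\log p$ for $i\ne j$, and rank the variables by decreasing $|\langle X_i,y\rangle|$. For all sufficiently large $p$, if some estimator satisfies (2) with $g(1)+\rho\le(\log p)^{3/4}$, then*
$$g(r)\ge\log p\qquad\text{whenever}\qquad\log r\ge3\log(4K)\sqrt{\frac{\log p}{\log\log p}}.$$

Such designs exist once $n>4\log^3p$, by Hoeffding's inequality for random sign vectors. The dimension penalty $\log n$ used in DCIC is then too small to cover the loss.

The theorem has two immediate consequences.

- If $g$ and $\rho$ do not depend on $p$, then $g(r)\ge c_K\log^2r\log\log r$ for large $r$. To see this, take the largest $p$ allowed for the given $r$.
- If $g(r)=\eta+\lambda\log^*r$ with $\eta+\rho\le\sqrt{\log p}$, then $\lambda\ge c_K\sqrt{\log p\log\log p}$.

**Remark 3.3.** Sure screening does not rescue the rate $\log\tau$ for a rank envelope $\tau$. On these designs there is a prior on one-variable models under which the true rank is at most $\tau=\exp(3\sqrt{\log p\log\log p})$ with probability $1-O(\log^{-2}p)$. Yet every estimator has Bayes risk at least $0.3\log p\asymp\log^2\tau/\log\log\tau$.

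## 4 Plug-in rules and unknown noise

Both of our estimators evaluate the code away from $y$, and both use the noise law. Neither feature can be dropped. Following Zhang et al. (2026), call a law sub-Weibull$(\alpha,\zeta)$ if it has mean zero, variance one, and $\Pr(|\varepsilon_i|>t)\le2e^{-(t/\zeta)^\alpha}$ for $t\ge2$.

**Theorem 4.1.** *Let $X=\mathrm I_p$ with $p\to\infty$, and let $K$ be arbitrary.*

*(i) Suppose a single rule $\hat\mu(y,r(y))$, depending only on the response and the realized ranking, satisfies (2) under Gaussian noise for every learned ranking. Then $g(1)+2\rho\ge(1/4-o(1))\log p$.*

*(ii) Rank by $|y_i|$, and fix $\alpha\in(0,2]$ and $\zeta>0$. Suppose an estimator satisfies (2) for all i.i.d. sub-Weibull$(\alpha,\zeta)$ noise. Then $g(1)+2\rho\ge(1-o(1))\,\zeta^2(\log p)^{2/\alpha}/(4e)$.*

## 5 Conclusion and Discussion

Under Gaussian noise, the multiplier of a learned code grows roughly as the square root of the uniform code length, and Theorem 2.1 gives its exact asymptotic value. For additive codes on well-conditioned designs, learning squares each variable's code length, up to a logarithm.

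Two limitations remain. Algorithm 1 is an aggregate over the whole list and needs the bound $s$, so it is not an efficient search method. For additive codes with growing $s$ on singular or ill-conditioned designs, our bounds leave the multiplier between the orders $\sqrt{\log p\log\log p}$ and $\sqrt{s\log p\log\log p}$.

## Appendix A. Proofs of main results

We first prove the lemma behind Theorems 2.1(ii) and 3.2.

Let $u_1,\dots,u_M$ be unit vectors known to the statistician, and let $\ell=\log M\to\infty$. For $1\le t\le2\sqrt{\log\ell}$, define $\theta>0$ by $\theta^2/2-\theta t=\ell$, so that $\theta^2\sim2\ell$. Let $J$ be uniform on $[M]$ and $y=\theta u_J+\varepsilon$. The vectors may be random and independent of $(J,\varepsilon)$, in which case expectations also average over them. Put
$$\Lambda_k=e^{\theta\langle u_k,y\rangle-\theta^2/2},\quad\pi_k=\frac{\Lambda_k}{\sum_j\Lambda_j},\quad D=-\log\pi_J,\quad W=\frac1M\sum_{k\ne J}\Lambda_k.$$
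Finally let $\xi=-\langle u_J,\varepsilon\rangle\sim N(0,1)$, $v=\ell^{1/4}$ and $t_\pm=t\pm2v/\theta$. Since $tv/\theta\to0$, we have $\Phi(-t_\pm)\sim\Phi(-t)\ge\ell^{-3}$.

**Lemma A.1.** *Suppose $\mathbb EW^\gamma=O(1)$ for a fixed $\gamma\in(0,1]$. Outside an event of probability $O(e^{-\gamma v})$,*
$$\theta(\xi-t_+)_+\le D\le\theta(\xi-t_-)_++e^{-v}.\tag{3}$$
*Moreover, $\mathbb ED^2=O(\ell^2)$, and every estimator satisfies*
$$\mathbb E\|\hat\mu-\theta u_J\|^2\ge(1-o(1))\,\theta^2\Phi(-t).\tag{4}$$

*Proof.* Let $\bar\Lambda=M^{-1}\sum_k\Lambda_k$. Since $\Lambda_J=Me^{-\theta(\xi-t)}$,
$$D=\log\big(1+We^{\theta(\xi-t)}\big)=\theta(\xi-t)+\log\bar\Lambda.$$
Markov's inequality gives $\Pr(W>e^v)=O(e^{-\gamma v})$. Because $\bar\Lambda$ is the density of $y$ relative to $N(0,\mathrm I_n)$, we have $\Pr(\bar\Lambda<e^{-v})\le e^{-v}$. Outside these two events, (3) follows from $D\ge0$ and $\log(1+e^{u-v})\le u_++e^{-v}$.

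Next, $\Pr(D>\ell+u)=\mathbb E\sum_k\pi_k\mathbf 1\{\pi_k<e^{-u}/M\}\le e^{-u}$, so $\mathbb ED^2=O(\ell^2)$.

The posterior mean is $m=\theta\sum_k\pi_ku_k$, and $\nabla_\varepsilon D=m-\theta u_J$. Gaussian integration by parts and $\mathbb E\langle m,\theta u_J-m\rangle=0$ give
$$\theta\,\mathbb E[\xi D]=\mathbb E\langle\theta u_J,\theta u_J-m\rangle=\mathbb E\|\theta u_J-m\|^2,$$
which is the Bayes risk. Where (3) holds, $\xi D\ge\theta\xi(\xi-t_+)_+-|\xi|e^{-v}$. By Hölder's inequality, the exceptional event contributes less than any negative power of $\ell$ to the expectation of either side. Since $\mathbb E[\xi(\xi-t_+)_+]=\Phi(-t_+)$, (4) follows. ∎

We will also use the elementary bound
$$\Phi(-t-u)\le e^{-tu}\Phi(-t),\qquad t,u\ge0.\tag{5}$$

### A.1 Proof of Theorem 2.1(i)

At $A=K/\kappa$ we have $1/(1-e^{-A})=\kappa$ and $A/(1-e^{-A})=K$. The latter function is increasing and exceeds one. Take $A$ slightly below $K/\kappa$, and then $\delta$ small, so that
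$$K_1:=\frac{(1+\delta)^2A}{1-e^{-A}}<K,\qquad\frac{\lambda_0}{1-e^{-A}}\le(1+\epsilon)\lambda^*.\tag{6}$$
In particular, $(1+\delta)^2<K$. All asymptotic estimates below are uniform in $n$, $X$, $\mu$ and the code.

The path $Y$ is a Brownian motion with drift $\mu$. Hence $\varepsilon^0=\sqrt\delta(y^0-\mu)$ is standard normal, and $B_t=Z_t-t\mu$ is a standard Brownian motion independent of $y^0$. Let $d^2=\min_S\mathrm{APP}(S)$, attained at $S^\circ$. The minimum in (1) is always at least $Kd^2$.

**Step 1: The pilot estimate.** Let $E_S$ be the span of $\mu$ and the columns in $S\cup S^\circ$, and put $U=\delta^{-1/2}\max_S\|P_{E_S}\varepsilon^0\|$. Gaussian concentration and a union bound give
$$\Pr\big(\sqrt\delta\,U>\sqrt{2s+1}+\sqrt{2L+2u}\big)\le e^{-u}.$$
Thus $G_1=\{2U\le R\}$ has probability at least $1-e^{-L}$, and $\mathbb EU^4\le c_\delta L^2$.

Suppose $\bar\mu=v_S$, and let $y'=P_{E_S}y^0$, so that $\|y'-\mu\|\le U$. Both $\bar\mu$ and $P_{S^\circ}\mu$ lie in $E_S$. The first is at least as close to $y^0$ as the second, and hence at least as close to $y'$. It follows that $\|\bar\mu-\mu\|\le d+2U$.

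The output $\hat\mu$ lies within $R+R/\delta$ of $\bar\mu$. Therefore
$$\big(\mathbb E\|\hat\mu-\mu\|^4\big)^{1/4}\le d+c_\delta\sqrt L,\qquad\|\hat\mu-\mu\|\le d+c_\delta\sqrt L\ \text{ on }G_1.\tag{7}$$
If $d\ge c_\delta\sqrt L/\delta$, the risk is at most $(1+\delta)^2d^2$, and (1) holds. From now on, assume $d^2=O(L)$.

On $G_1$, every vector $f$ in a model space satisfies
$$\|\Pi f-\mu\|\le(1+\delta)\|f-\mu\|.\tag{8}$$
Indeed, if $d\le R/\delta$, the ball contains $\mu$, and projecting onto it cannot increase the distance to $\mu$. Otherwise $\|\bar\mu-\mu\|\le(1+\delta)d\le(1+\delta)\|f-\mu\|$, and $\Pi f$ lies on the segment from $\bar\mu$ to $f$.

**Step 2: The mixture error.** Put
$$N=\int_0^{t_0}\langle m_t-\mu,dB_t\rangle,\qquad V=\int_0^{t_0}\|m_t-\mu\|^2dt.$$
Apply Lemma B.1 conditionally on $y^0$, at the index $S^\circ$. We have $\|v_{S^\circ}-\mu\|^2=d^2+\|P_{S^\circ}\varepsilon^0\|^2/\delta$. Also $-2\langle v_{S^\circ}-\mu,B_{t_0}\rangle\le\|v_{S^\circ}-\mu\|^2+\omega^2$ for a standard normal $\omega$. Thus
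$$V\le2N+2L+2d^2+2\|P_{S^\circ}\varepsilon^0\|^2/\delta+\omega^2.$$
Let $\Gamma=2(1+\delta)L+2d^2$. Since $s=o(L)$, the event $G_2=\{V\le2N+\Gamma\}$ has probability at least $1-2e^{-c_\delta L}$.

Take $b=x/(\Gamma+2x)\le1/2$. On $G_2\cap\{N>x\}$,
$$bN-b^2V/2\ge bx-b^2(x+\Gamma/2)=\frac{x^2}{2\Gamma+4x}.$$
Since $\mathbb Ee^{bN-b^2V/2}\le1$, this event has probability at most $\exp\{-x^2/(2\Gamma+4x)\}$. Note that $x=o(L)$ and $x^2/L\to\infty$. If $d^2\le\delta L$, the probability is therefore at most $(\rho/L)^{1+3\delta}$. If $\delta L<d^2=O(L)$, it is $o(1)$.

Let $G=G_1\cap G_2\cap\{N\le x\}$. By (7), with Cauchy–Schwarz on $G_1^c$,
$$\mathbb E\big[\|\hat\mu-\mu\|^2\mathbf 1_{G^c}\big]=o(\rho)+o(d^2).\tag{9}$$

**Step 3: Change of measure.** Condition on $h$, and define $Q_h$ by
$$\frac{d\Pr}{dQ_h}=\exp\Big\{(a-1)N+\tfrac12(a-1)^2V\Big\}.$$
Given $y^0$, the process $m_t$ is bounded, so Girsanov's theorem applies. Under $Q_h$, the law of $y^0$ is unchanged, and
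$$\widetilde B_t=B_t+(a-1)\int_0^t(m_u-\mu)\,du$$
is a Brownian motion independent of $y^0$. By construction, $\widetilde Z_{a^2t}=a^2t\mu+a\widetilde B_t$. Hence $\widetilde Z$ is a Brownian motion with drift $\mu$ on $[0,t_0+h]$.

Let $Z^*$ be a further independent Brownian motion with drift $\mu$. We have shown that $(y^0,\tilde y,\tilde z)$ under $Q_h$ has the law of $(y^0,y,Z^*_h)$ under $\Pr$.

On $G$ we have $V\le\Gamma+2x=O(L)$. Also $a-1\le h/(2t_0)=O(1/x)$, so $(a-1)V=o(x)$. For large $L$, it follows that
$$\log\frac{d\Pr}{dQ_h}\le\frac{hx(1+o(1))}{2(1-\delta)}\le\frac{\lambda_0h}2\qquad\text{on }G.\tag{10}$$

**Step 4: Averaging over $h$.** The density of $h$ is $\lambda_0e^{-\lambda_0h/2}/\{2(1-e^{-A})\}$. Put
$$m_h^*=\mathrm{Mix}_h\big(Z_h^*;(\Pi P_Sy)_S,(e^{-C_S(y)})_S\big).$$
The event $G_1$ depends only on $y^0$. By (10) and the equality of laws in Step 3,
$$\mathbb E\big[\|\hat\mu-\mu\|^2\mathbf 1_G\big]\le\frac{\lambda_0}{2(1-e^{-A})}\,\mathbb E\Big[\mathbf 1_{G_1}\int_0^H\|m_h^*-\mu\|^2dh\Big].$$
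Condition on $(y^0,y)$. Normalizing the weights can only increase them, so Lemma B.1 bounds the conditional mean of the integral by $\min_S\{H\|\Pi P_Sy-\mu\|^2+2C_S(y)\}$. With (6) and (8), this gives
$$\mathbb E\big[\|\hat\mu-\mu\|^2\mathbf 1_G\big]\le\mathbb E\min_S\big\{K_1\|P_Sy-\mu\|^2+(1+\epsilon)\lambda^*C_S(y)\big\}.$$
Add (9). Every $\|P_Sy-\mu\|^2$ is at least $d^2$, so replacing $K_1$ by $K$ absorbs the term $o(d^2)$. ∎

### A.2 Proof of Theorem 2.1(ii)

**Step 1: The signals.** Let $\gamma=\epsilon/2$ and $q=\lfloor p/s\rfloor$, and form $s$ disjoint blocks of $q$ variables. Draw $M=\lceil q^{(1-\gamma)s}\rceil$ independent supports $S_k$, each containing one uniform variable from each block. In Lemma A.1 take
$$u_k=s^{-1/2}\sum_{i\in S_k}X_i,\qquad t=\sqrt{2(1-\gamma)\log(L/\rho)}.$$
Then $\ell\sim(1-\gamma)L$, and $t$ lies in the required range for large $p$. Moreover,
$$\theta t\sim2(1-\gamma)\sqrt{L\log(L/\rho)},\qquad\frac{\theta^2\Phi(-t)}\rho\asymp\frac{(L/\rho)^\gamma}t\to\infty.\tag{11}$$

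To check the moment condition, let $a=\theta/\sqrt s$, so that $a^2\sim2(1-\gamma)\log q$. For a block $I$, put $F_I=q^{-1}\sum_{i\in I}e^{a\langle X_i,y\rangle-a^2/2}$. Averaging over the other supports gives $\mathbb E[W\mid J,S_J,y]\le\prod_IF_I$. Given $S_J$, the $F_I$ are independent. Separate the signal coordinate by subadditivity of $u^\gamma$, and apply Jensen's inequality to the remaining coordinates. This gives
$$\mathbb E[F_I^\gamma\mid S_J]\le1+q^{-\gamma}e^{\gamma(1+\gamma)a^2/2}=1+q^{-\gamma^3+o(1)}.$$
Since $s=q^{o(1)}$, Jensen's inequality yields $\mathbb EW^\gamma\le1+o(1)$.

**Step 2: The code.** Define
$$e^{-C_\varnothing(y)}=1/\ell,\qquad e^{-C_S(y)}=(1-1/\ell)\sum_{k:S_k=S}\pi_k(y)\quad(S\ne\varnothing).$$
This is a learned code, and $C_{S_J}\le D+2/\ell$. Let $\lambda=(1-\epsilon)\lambda^*$ and $K'=K+\lambda\log\ell/\theta^2=K+o(1)$. Using only the models $\varnothing$ and $S_J$, the minimum in (1) at $\mu=\theta u_J$ is at most
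$$K\|P_{S_J}\varepsilon\|^2+o(1)+\min\{K'\theta^2,\lambda D\}.$$

**Step 3: Comparison.** Put $k=\lambda/(\theta t_-)$. By (3) and (5),
$$\mathbb E\min\{K'\theta^2,\lambda D\}\le o(1)+\lambda\theta\int_0^{K'\theta/\lambda}\Phi(-t_--u)\,du\le o(1)+\theta^2\Phi(-t_-)\,k(1-e^{-K'/k}).$$
By (11), $k\to(1-\epsilon)\kappa/(1-\gamma)<\kappa$. Hence $k(1-e^{-K'/k})$ tends to a limit below one.

The remaining terms have mean $Ks+\rho+o(1)$, which is $o(\theta^2\Phi(-t))$ by (11). The average right-hand side of (1) is therefore strictly below the average Bayes risk in (4). The same strict inequality holds for some realization of the supports. For that realization, no estimator satisfies (1).

For Remark 2.3, use only the model $S_J$. By (3), (5) and $\mathbb ED^2=O(\ell^2)$, we have $\lambda\mathbb ED\le k\theta^2\Phi(-t_-)+o(1)$. The same contradiction follows whenever $\lim k<1$. ∎

### A.3 Proof of Theorem 3.1

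Write $\mu=X\beta+\mu^\perp$ with $X^\top\mu^\perp=0$, and let $b_i=\beta_i/\sigma_i$. Then $z_i\sim N(b_i,1)$ is independent of $y-z_id_i$, and the latter determines $w_i$. Apply Lemma B.2 conditionally on $y-z_id_i$ to obtain
$$\mathbb E\big(z_i\mathbf 1\{|z_i|>T_i\}-b_i\big)^2\le\frac1p+2\,\mathbb Ee^{-C_i(y)}+c\,\mathbb E\min\{b_i^2,\psi(C_i(y))\}.$$
Let $e_-$ and $e_+$ be the extreme eigenvalues of $X^\top X$. Multiply by $e_+\sigma_i^2\le\chi$, sum over $i$, and use the Kraft inequality:
$$\mathbb E\|\hat\mu-\mu\|^2\le\|\mu^\perp\|^2+3\chi+c\chi\,\mathbb E\sum_i\min\{e_-\beta_i^2,\psi(C_i(y))\}.$$
The theorem follows because $\mathrm{APP}(S)\ge\|\mu^\perp\|^2+e_-\sum_{i\notin S}\beta_i^2$ for every $S$. ∎

### A.4 Proof of Theorem 3.2

Apply Lemma A.1 to the $M=2p$ vectors $\pm X_i$, with $t=\frac12\sqrt{\log\ell}$. For $k\ne J$,
$$\mathbb E[\Lambda_k\mid J]=e^{\theta^2\langle u_k,u_J\rangle}\le e^{\theta^2/\log p}=O(1),$$
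so the lemma holds with $\gamma=1$. Also $\theta^2\Phi(-t)\asymp\ell^{7/8}/t$, which dominates $g(1)+\rho$.

Let $r^\circ$ be the rank of the true variable. Every variable ranked at or above it supplies an index $k$ with $\pi_k\ge\pi_J$. Hence $r^\circ\le e^D$.

Put $b=\log(4K)$, and let $r$ be as in the theorem. Suppose (3) holds. If $\xi\le t_-$, then $r^\circ<2$, so $r^\circ=1$. If $\xi\le t_-+b/t$, then
$$\log r^\circ\le\frac{\theta b}t+1=(2\sqrt2+o(1))\,b\sqrt{\frac{\log p}{\log\log p}}\le\log r.$$
In (2), use the true model in these cases and the empty model otherwise. By (4) and (5),
$$(1-o(1))\theta^2\Phi(-t)\le g(1)+\rho+o(1)+(1+o(1))\,\Phi(-t)\{g(r)+K\theta^2e^{-b}\}.$$
Thus $g(r)\ge(3/4-o(1))\theta^2\ge\log p$.

For Remark 3.3, take $t=1$ instead. Then (4) gives Bayes risk at least $(2\Phi(-1)-o(1))\log p>0.3\log p$. With probability $1-O(\ell^{-2})$, both (3) and $\xi\le2\sqrt{\log\ell}$ hold. In that case $\log r^\circ\le2\theta\sqrt{\log\ell}+1\le\log\tau$. ∎

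### A.5 Proof of Theorem 4.1

Both parts use $\|f\|^2+\|f-\theta X_j\|^2\ge\theta^2/2$, valid for every vector $f$.

**Part (i).** Let $\theta^2=\frac12\log p$, $\Lambda_j=e^{\theta y_j-\theta^2/2}$ and $\bar\Lambda=p^{-1}\sum_j\Lambda_j$. For each $j$, fix a ranking $r^j$ that puts $j$ first. We evaluate $\hat\mu(y,r^J)$ under two laws of $(J,y)$.

Under $\mathbb P_1$, $J$ is uniform and $y\sim N(\theta X_J,\mathrm I_p)$. Applying (2) to each fixed ranking gives $\mathbb E_1\|\hat\mu-\theta X_J\|^2\le g(1)+\rho$.

Under $\mathbb P_0$, $y\sim N(0,\mathrm I_p)$, and $J$ is drawn with probabilities proportional to $\Lambda_j$ using an independent seed. For each value of the seed, $y\mapsto r^J$ is a learned ranking. Hence $\mathbb E_0\|\hat\mu\|^2\le\rho$.

The ratio $d\mathbb P_1/d\mathbb P_0=\bar\Lambda$ has variance $(e^{\theta^2}-1)/p\to0$ under $\mathbb P_0$. The total variation distance tends to zero, so $g(1)+2\rho\ge(1-o(1))\theta^2/2$.

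**Part (ii).** Let $\theta=\zeta(\log p)^{1/\alpha}$. Writing $\delta_u$ for a point mass, define
$$\nu_0=\tfrac12\delta_0+\tfrac14(\delta_{\sqrt2}+\delta_{-\sqrt2}),\qquad\nu_1=\Big(1-\frac{\theta^2}p\Big)\nu_0+\frac{\theta^2-1}p\,\delta_0+\frac{\delta_\theta+\delta_{-\theta}}{2p}.$$
For large $p$, both laws are sub-Weibull$(\alpha,\zeta)$.

Let $\mathbb P_j$ have mean $\theta X_j$ and noise law $\nu_0$. Variable $j$ is then always ranked first, so the risk is at most $g(1)+\rho$. Let $\mathbb P_0$ have mean zero and noise law $\nu_1$. Its risk is at most $\rho$.

The events $E_j=\{y_j=\theta,\ \max_{i\ne j}|y_i|\le\sqrt2\}$ are disjoint. Both $p^{-1}\mathbb P_j(E_j)$ and $\mathbb P_0(E_j)$ are at least $1/(2ep)$. Given $E_j$, the other coordinates are i.i.d. on three points under either law, with probabilities that are bounded below and differ by $O(\theta^2/p)$. The squared Hellinger distance between the two conditional laws is therefore $O(\theta^4/p)=o(1)$. Summing over $j$ gives $g(1)+2\rho\ge(1-o(1))\theta^2/(4e)$. ∎

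## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *Let $Z_t=t\mu+B_t$ for a standard Brownian motion $B$. Let $f$ be a fixed finite family, $\pi$ a probability vector, and $m_t=\mathrm{Mix}_t(Z_t;f,\pi)$. For every $S$, almost surely,*
$$\int_0^t\|m_u-\mu\|^2du\le2\int_0^t\langle m_u-\mu,dB_u\rangle+2\log\frac1{\pi_S}+t\|f_S-\mu\|^2-2\langle f_S-\mu,B_t\rangle.$$
*In particular, the left side has mean at most $\min_S\{t\|f_S-\mu\|^2+2\log(1/\pi_S)\}$.*

*Proof.* Put $F_t=\sum_S\pi_S\exp\{\langle f_S-\mu,B_t\rangle-t\|f_S-\mu\|^2/2\}$. Its summands are proportional to the weights in $m_t$, so $dF_t=F_t\langle m_t-\mu,dB_t\rangle$. By Itô's formula,
$$\log F_t=\int_0^t\langle m_u-\mu,dB_u\rangle-\frac12\int_0^t\|m_u-\mu\|^2du.$$
Bounding $F_t$ below by one summand gives the inequality. The stochastic integral has a bounded integrand and hence mean zero. ∎

**Lemma B.2.** *Let $C:\mathbb R\to[0,\infty]$ be measurable, $w=1/p+\int e^{-C}\varphi$, and $\int_{|u|>T}u^2\varphi(u)\,du=w\wedge1$. For $z\sim N(b,1)$,*
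$$\mathbb E\big(z\mathbf 1\{|z|>T\}-b\big)^2\le\frac1p+2\,\mathbb Ee^{-C(z)}+c\,\mathbb E\min\{b^2,\psi(C(z))\}.$$

*Proof.* By reflection, assume $b\ge0$. The risk is at most $F(b)+b^2q$, where
$$F(b)=\int_{|u|>T}(u-b)^2\varphi(u-b)\,du,\qquad q=\Phi(T-b).$$
Since $\psi\ge1$, any constant multiple of $b^2\wedge1$ can be absorbed in the last term of the claim.

**The term $F(b)$.** The function $F$ is even and at most one, and its second derivative is bounded uniformly in $T$. Hence $F(b)\le w+c(b^2\wedge1)$. With $\varphi_b=\varphi(\cdot-b)$, we have $\varphi\le2\varphi_b+2(\sqrt\varphi-\sqrt{\varphi_b})^2$. Integrating against $e^{-C}\le1$ gives
$$w\le\frac1p+2\,\mathbb Ee^{-C(z)}+4(1-e^{-b^2/8}),$$
and the last term is at most $4(b^2\wedge1)$.

**The term $b^2q$.** This is at most $c(b^2\wedge1)$ unless $b$ exceeds a large absolute constant and $q>b^{-2}$. Assume both. Put $t=\max\{b-T,1\}$ and $T'=b-t$. Then
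$$1\le t\le2\sqrt{\log b},\qquad b/2\le T'\le T,\qquad q\le\Phi(-t)/\Phi(-1).$$
Since $T>0$, we have $w<1$, and so $1/p\le w\le4T'\varphi(T')$. In particular, $b\le c\sqrt{\log p}$.

Let $u_0=b/(4\sqrt{\log b})$ and $I=[T'-2/t,\ T'-1/t]$. Suppose $C\le u_0$ on at least half of $I$ in Lebesgue measure. Using $T'/t\ge2u_0-1$, we obtain
$$w\ge\frac{e^{-u_0}}{2t}\varphi(T'-1/t)\ge\frac{e^{u_0-3/2}}{2t}\varphi(T')>4T'\varphi(T')$$
for large $b$, a contradiction. Thus $C>u_0$ on at least half of $I$, and
$$\Pr\{C(z)>u_0\}\ge\frac{\varphi(t+2/t)}{2t}\ge\frac{e^{-4}}2\Phi(-t)\ge cq.$$

Finally, $u_0^2\log(e+u_0)\ge cb^2$. Because $b\le c\sqrt{\log p}$, also $u_0\sqrt{\log p\log\log p}\ge cb^2$. Hence $\psi(u_0)\ge cb^2$, and $\mathbb E\min\{b^2,\psi(C(z))\}\ge cb^2q$. ∎
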